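\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\given}{\,|\,}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
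\newtheorem{remark}[theorem]{Remark}

\title{Global optimality in greedy structure learning:\\ Bregman scores, exponential families, and a sharp query threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy forward-backward search (GFBS) learns a directed acyclic graph on $d$ nodes from $O(d^2)$ score evaluations. Rajendran, Kivva, Gao and Aragam proved that it returns the true graph when all nodes have the same conditional Bregman information, and asked whether it also minimizes the score in nonlinear models. We answer this question. For every Bregman score and every family of local mechanisms, we give an exact formula for the worst-case gap between the true graph and the global optimum. For families indexed by all possible means and having common null sets, the gap vanishes if and only if the family is an exponential family dual to the score. In that case equal information is unnecessary: with a tilted score, GFBS recovers every minimal model over an \emph{unknown} natural exponential family with at least three support points. For additive noise with variance $\sigma^2$ and entropy power $N$, the approximation ratio of GFBS is exactly $\sigma^2/N$. Finally, for every non-Gaussian noise density with finite variance and entropy, we show that any smaller ratio requires $2^{\Omega(d)}$ score evaluations, even at exponential accuracy.
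\end{abstract}

\section{Introduction}

Score-based methods learn a directed acyclic graph (DAG) by minimizing a measure of fit over all graphs. The minimization is NP-hard in general \cite{chickering}, so it is usually attempted greedily. A greedy method can then be judged in two ways: by whether it finds the graph that generated the data, and by whether it solves the minimization problem. Outside of parametric models, little is known about how these two goals are related.

Rajendran, Kivva, Gao and Aragam \cite{rkga} studied the first goal for a vertex-greedy algorithm, GFBS, and for scores built from Bregman divergences. Their main theorem states that GFBS returns the true DAG under a minimality condition, provided that all nodes have equal Bregman information given their parents. On the basis of experiments they suggested that the second goal is met as well, and they left this open for nonlinear models. They also asked when the true DAG minimizes the score in nonparametric models, and whether their assumptions can be weakened.

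In this paper we strengthen their theorem in both its conclusion and its hypothesis. We determine exactly how far the output of GFBS can be from optimal, we characterize the families of mechanisms for which the true DAG is always optimal, and we remove the equal information hypothesis for those families. For additive noise, we show that no algorithm with subexponentially many score evaluations has a better approximation ratio than GFBS.

\paragraph{Contributions}
Our results concern population scores. They place no restriction on the graph or on the form of the regression functions.
\begin{itemize}
\item We express the worst-case suboptimality of the true DAG as an optimization problem over a single node (Theorem~\ref{thm:main}(a,b)). We solve it for additive and for multiplicative noise: GFBS is always globally optimal exactly when the noise is Gaussian or gamma, respectively.
\item We show that the dual exponential families are the only full families for which a Bregman score is always minimized by the true DAG (Theorem~\ref{thm:main}(c)).
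\item We introduce a tilted score under which GFBS recovers exponential family DAGs without equal information and without knowledge of the family (Theorem~\ref{thm:tilt}).
\item We prove a sharp threshold for additive noise. The ratio $\sigma^2/N$ takes $O(d^2)$ score evaluations, and every smaller ratio takes $2^{\Omega(d)}$ (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Previous work}
Equal variance models were shown to be identifiable in \cite{peters}, and efficiently learnable in, among others, \cite{chen,npvar}; see \cite{gta} for optimal Gaussian rates. Since \cite{rkga}, the variance has also been replaced by entropy \cite{gaoaragam}, by a likelihood risk in linear models with known noise \cite{shah}, and by Fisher information \cite{kang}. These works concern recovery, and they need the uncertainty at different nodes to be equal or suitably ordered. Overdispersion methods \cite{qvf,ghd} avoid such conditions, but need a known family of quadratic variance or hypergeometric type. Global minimizers have been analyzed for linear least squares \cite{loh} and for correctly specified likelihoods, as in Gaussian additive models \cite{cam} and generalized linear DAGs \cite{deng}. We know of no earlier converse, tight approximation ratio, or query lower bound for Bregman scores.

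Several of our ingredients are classical. The ``if'' half of Theorem~\ref{thm:main}(c) is the usual likelihood argument, combined with the duality in \cite{banerjee,rkga}. The converse uses the optimality conditions of rate-distortion theory, in the spirit of \cite{gastpar}; the link between that theory and Bregman divergences appears in \cite{banerjee}. Entropy bounds on nonlinear prediction go back to \cite{kanter,shepp}, and the same inequality underlies the Gaussian score in \cite{mooij}. The upper bound $\sigma^2/N$ is therefore an easy consequence of known ideas, and our contribution there is the matching lower bounds. That non-Gaussian autoregressions have nonlinear backward predictors is known from \cite{cambanis}. Theorem~\ref{thm:tilt} combines Shaked's two-crossings argument \cite{shaked} with a normalization by tilting used in semiparametric regression \cite{rathouz}. Theorem~\ref{thm:lower} uses coset codes for secrecy \cite{ozarow,massey} and the hidden-set method from submodular optimization \cite{svitkina}.

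\section{Background}

Let $\cX\subseteq\R$ be an interval with nonempty interior $\cX^\circ$. Let $\phi:\cX\to\R$ be continuous, strictly convex, and differentiable on $\cX^\circ$. Its Bregman divergence is $d_\phi(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)$, for $x\in\cX$ and $y\in\cX^\circ$. We call an $\cX$-valued variable $X$ \emph{integrable} if $\E|X|+\E|\phi(X)|<\infty$. Its Bregman information is then $\E\phi(X)-\phi(\E X)$, and the conditional version is
\begin{equation}\label{eq:S}
S(X\given Y)=\E\phi(X)-\E\phi(\E[X\given Y])=\inf_g \E\, d_\phi(X,g(Y)).
\end{equation}
The infimum is over measurable maps into $\cX^\circ$. It is unchanged if $g$ must take finitely many values: $\phi$ is the supremum of its tangents at rational points, so monotone convergence applies. In particular, conditioning on more variables never increases $S$.

For a random vector $(X_1,\dots,X_d)$ write $S(i\given A)=S(X_i\given X_A)$. The Bregman score of a DAG $G$ and its optimal value are
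\[
S_\phi(G)=\sum_{i\le d}S(i\given\pa_G(i)),\qquad \OPT=\min_G S_\phi(G).
\]
A \emph{score evaluation} is the computation of one number $S(i\given A)$. For $\phi(x)=x^2$ this number is $\E\var(X_i\given X_A)$.

\paragraph{Models}
A \emph{family of mechanisms} is a Markov kernel $\cK=(K_\theta)_{\theta\in\Omega}$ whose members are integrable laws on $\cX$. A \emph{$\cK$-model} is a vector of integrable variables that is Markov to a DAG $W$ and satisfies
\[
X_i\given X_{\pa(i)}\sim K_{\Theta_i},\qquad \Theta_i=g_i(X_{\pa(i)}),
\]
for some measurable functions $g_i$. Additive noise models arise when $K_\theta$ is the law of $\theta+\eps$. Every Bayesian network with integrable variables is a $\cK$-model for the family of its own conditional laws. We call $\cK$ \emph{full} if $\Omega=\cX^\circ$, each $K_\theta$ has mean $\theta$, and the $K_\theta$ are mutually absolutely continuous.

\paragraph{Known guarantees}
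The two hypotheses of \cite{rkga} are the following.

\begin{assumption}[Minimality]\label{as:min}
If $A$ is a set of non-descendants of $i$ and $\pa(i)\not\subseteq A$, then $S(i\given A)>S(i\given\pa(i))$.
\end{assumption}

\begin{assumption}[Equal information]\label{as:eq}
There is $\tau>0$ with $S(i\given\pa(i))=\tau$ for all $i$.
\end{assumption}

Under both, GFBS returns $W$ \cite[Theorem~4.6]{rkga}. To interpret the first, let $\mu_i=\E[X_i\given X_{\pa(i)}]$. For a set $A$ of non-descendants of $i$, the Markov property gives
\begin{equation}\label{eq:split}
S(i\given A)=S(i\given\pa(i))+S(\mu_i\given X_A).
\end{equation}
By strict convexity, the last term vanishes if and only if $\mu_i$ is almost surely a function of $X_A$.

\paragraph{Notation}
Parents and descendants refer to $W$ unless indicated otherwise, and $i$ is not counted among its own non-descendants. We write $I(\cdot\,;\cdot)$ for Shannon mutual information, $H$ for entropy and $h$ for differential entropy, all in nats. All spaces are standard Borel.

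\section{The GFBS algorithm as an optimizer}

Algorithm~\ref{alg} restates GFBS with tolerance zero. It can be run on any table $\widehat S$ of local scores, and it reads $O(d^2)$ entries. Ties are broken arbitrarily. Unless stated otherwise, $\widehat S=S$.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Local scores $\widehat S(i\given A)$}
\KwOut{The DAG $\widehat W$ with parent sets $P_1,\dots,P_d$}
$A\gets\emptyset$\;
\While(\tcp*[f]{forward phase}){$A\ne[d]$}{
choose $i\notin A$ minimizing $\widehat S(i\given A)$; set $P_i\gets A$ and $A\gets A\cup\{i\}$\;}
\For(\tcp*[f]{backward phase}){each $i$ and each $j\in P_i$}{
remove $j$ from $P_i$ if $\widehat S(i\given P_i\setminus\{j\})\le\widehat S(i\given P_i)$\;}
\caption{GFBS \cite{rkga}}\label{alg}
\end{algorithm}

The score that GFBS attains can be controlled without minimality.

\begin{lemma}\label{lem:gfbs}
Consider a $\cK$-model satisfying Assumption~\ref{as:eq}.
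\begin{enumerate}
\item[(a)] If $|\widehat S-S|\le\zeta$ entrywise, then $S_\phi(\widehat W)\le S_\phi(W)+2d\zeta$.
\item[(b)] If $\widehat S=S$ and the $K_\theta$ have distinct means, then $S_\phi(\widehat W)=S_\phi(W)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:main}. The lemma reduces the study of GFBS as an optimizer to a comparison of $S_\phi(W)$ with $\OPT$.

\subsection{Connection to linear SEM}

These two quantities can already differ on two nodes.

\begin{example}\label{ex:linear}
Let $\phi(x)=x^2$, $X_1=\eps_1$ and $X_2=X_1/4+\eps_2$, with independent noise uniform on $[-1,1]$. Both assumptions hold and $S_\phi(W)=32/48$. With probability $3/4$ we have $|X_2|\le3/4$, and then $X_1$ is conditionally uniform on $[-1,1]$. Otherwise it is conditionally uniform on an interval of length $2t$, where $t$ has density $2t$ on $[0,1]$. The reversed graph therefore has score
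\[
\var X_2+\E\var(X_1\given X_2)=\tfrac{17}{48}+\left(\tfrac34\cdot\tfrac13+\tfrac14\cdot\tfrac16\right)=\tfrac{31}{48}.
\]
\end{example}

Thus the global optimality statement for linear models in \cite[Corollary~3.2]{rkga} must be read with \emph{linear} regression residuals, as in \cite{loh}. With conditional variances it fails for this noise.

\section{Bregman scores and global optimality via mutual information}

\subsection{The optimality gap, duality, and exponential families}

Reordering the variables changes the sum of their Bregman informations. It does not change the sum of the mutual informations between each variable and its predecessors. We will show that, in the worst case, this is the only constraint on how much a reordering can gain.

\begin{definition}\label{def:gap}
A triple $(\Theta,X,Y)$ is \emph{feasible} if $X$ is integrable, $X\given\Theta\sim K_\Theta$, and $I(X;Y)\le I(X;\Theta)$. The \emph{gap} of $\cK$ is
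\[
\Gamma_\phi(\cK)=\sup_{(\Theta,X,Y)\text{ feasible}}\big\{S(X\given\Theta)-S(X\given Y)\big\}\in[0,\infty].
\]
\end{definition}

The definition involves one scalar $X$ and no graph. Our main theorem follows.

\begin{theorem}\label{thm:main}
Let $\cK$ be any family of mechanisms and let $\Gamma=\Gamma_\phi(\cK)$.
\begin{enumerate}
\item[(a)] Every $\cK$-model on $d$ nodes has $S_\phi(W)\le\OPT+d\,\Gamma$. Under Assumption~\ref{as:eq}, the output of GFBS satisfies $S_\phi(\widehat W)\le\OPT+d\,\Gamma$.
\item[(b)] The supremum of $(S_\phi(W)-\OPT)/d$ over all $d$ and all $\cK$-models equals $\Gamma$. If the $K_\theta$ have distinct means and a common positive Bregman information, the same holds with $\widehat W$ in place of $W$.
\item[(c)] Suppose $\cK$ is full. Then $W$ is a global minimizer of $S_\phi$ in every $\cK$-model if and only if there are $\lambda>0$ and a measure $b$ such that
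\begin{equation}\label{eq:dual}
K_\theta(dx)=e^{-\lambda d_\phi(x,\theta)}\,b(dx)\qquad\text{for all }\theta\in\cX^\circ.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. We make two comments on it.
\begin{enumerate}
\item The extremal models in (b) are layered. Each layer transmits a compressed description of the previous one, using $\cK$ as a noisy channel. The reversed graph predicts each layer by decoding the next.
\item Equation \eqref{eq:dual} describes a natural exponential family with natural parameter $\lambda\phi'(\theta)$. For $\lambda=1$ it is the family that \cite{banerjee,rkga} associate with $\phi$.
\end{enumerate}

The gap can be computed for both model classes studied in \cite{rkga}; see Appendix~\ref{app:cor}. By a \emph{noise law} we mean a law $\nu$ on $\R$ with a density, mean zero, variance $\sigma^2<\infty$ and finite entropy. Its entropy power is $N=e^{2h(\nu)}/(2\pi e)$.

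\begin{corollary}[Additive noise]\label{cor:anm}
Let $\phi(x)=x^2$ and fix a noise law $\nu$. Over all square-integrable models $X_i=f_i(X_{\pa(i)})+\eps_i$ with $\eps_i$ i.i.d.\ from $\nu$,
\[
\sup\frac{S_\phi(\widehat W)}{\OPT}=\frac{\sigma^2}{N}=\exp\big\{2\,\KL(\nu\,\Vert\,\mathcal N(0,\sigma^2))\big\}.
\]
In particular, GFBS is globally optimal in all such models if and only if $\nu$ is Gaussian.
\end{corollary}

For the Gumbel and $t_3$ noise used in the experiments of \cite{rkga}, the ratio is about $1.20$ and $1.48$.

\begin{corollary}[Multiplicative noise]\label{cor:mult}
Let $\phi(x)=-\log x$. Let $\eps>0$ have mean one, and let $\log\eps$ have a density, finite variance and finite entropy. Let $G_\alpha$ be gamma with mean one and shape $\alpha$, where $\alpha$ is determined by $h(\log G_\alpha)=h(\log\eps)$. Over all integrable models $X_i=f_i(X_{\pa(i)})\,\eps_i$ with $f_i>0$ and $\eps_i$ i.i.d.\ copies of $\eps$,
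\[
\sup\frac{S_\phi(\widehat W)}{\OPT}=\frac{\E\log\eps}{\E\log G_\alpha}.
\]
The ratio is one if and only if $\eps$ is gamma.
\end{corollary}

\begin{remark}\label{rem:min}
For full families, imposing Assumption~\ref{as:min} changes none of these suprema. The joint law of a $\cK$-model is then equivalent to a product measure. Hence a variable that is almost surely a function of $X_A$, and also of $X_{A'}$, is a function of $X_{A\cap A'}$. Each $\mu_i$ thus depends on a unique smallest set of variables. Pruning $W$ to these sets enforces minimality by \eqref{eq:split}, and preserves the distribution and the score.
\end{remark}

\subsection{Identifiability via tilted information}

For the families \eqref{eq:dual} the true DAG is always optimal, but GFBS may miss it when Assumption~\ref{as:eq} fails. Moreover, using the dual score requires knowing the family. One change of local score removes both difficulties.

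Consider a natural exponential family, now indexed by its natural parameter:
\begin{equation}\label{eq:nef}
K_\theta(dx)=e^{\theta x-\psi(\theta)}\,b_0(dx).
\end{equation}
Suppose the support of $b_0$ contains points $x_-<x_0<x_+$, and fix a compact interval $J$ with these points in its interior. The support of $b_0$ is also the support of every $X_i$, so this choice can be made from the observed distribution.

\begin{definition}
For a law $P$ equivalent to $b_0$, let $P^\natural$ be the probability measure proportional to $e^{tx}1_J(x)P(dx)$, where $t$ is chosen so that $P^\natural$ has mean $x_0$. The \emph{tilted score} is
\[
S^\natural(i\given A)=\E\var\big((P_{X_i|X_A})^\natural\big).
\]
\end{definition}

The value $t$ exists and is unique, since the tilted mean increases continuously between the extreme points of the support of the restricted law. The score depends only on the observed distribution, $J$ and $x_0$.

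\begin{theorem}\label{thm:tilt}
Let $\cK$ be a family \eqref{eq:nef} with at least three support points. In every $\cK$-model satisfying Assumption~\ref{as:min}, GFBS with the tilted score returns $W$. In particular, $W$ is identifiable when $b_0$, $\psi$ and all the functions $g_i$ are unknown.
\end{theorem}

Tilting sends all members of the family to one law, so equal information holds automatically for $S^\natural$. Appendix~\ref{app:tilt} shows that tilting sends every proper mixture to a law of larger variance. Three support points are needed, since two dependent binary variables with a positive joint mass function form a Bernoulli model in both directions. The theorem covers, for instance, negative binomial, inverse Gaussian and Conway--Maxwell--Poisson models with an unknown common shape parameter. Together with Theorem~\ref{thm:main}(c) it gives the following.

\begin{corollary}
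Let $\cK$ be full, with at least three support points. Exactly one of the following holds.
\begin{enumerate}
\item In some $\cK$-model satisfying Assumption~\ref{as:min}, the true DAG does not minimize $S_\phi$.
\item In every $\cK$-model satisfying Assumption~\ref{as:min}, GFBS with the tilted score returns the true DAG, and this DAG is a global minimizer of $S_\phi$.
\end{enumerate}
\end{corollary}

\begin{proof}
If \eqref{eq:dual} fails, the first statement holds by Theorem~\ref{thm:main}(c) and Remark~\ref{rem:min}. Otherwise $\cK$ can be written as in \eqref{eq:nef}, and the second holds by Theorems~\ref{thm:main}(c) and~\ref{thm:tilt}.
\end{proof}

\section{Query complexity}

For non-Gaussian additive noise, GFBS can be suboptimal, whereas dynamic programming finds the optimum from $d2^{d-1}$ score evaluations \cite{silander}. We now ask whether an intermediate number of evaluations can improve on GFBS.

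An algorithm has \emph{accuracy $\zeta$} if it sees the model only through adaptive queries to a table $\widehat S$ with $|\widehat S-S|\le\zeta$. It may use randomness and unlimited computation. By Lemma~\ref{lem:gfbs} and Corollary~\ref{cor:anm}, GFBS with accuracy $\zeta$ has ratio at most $(\sigma^2+2\zeta)/N$.

\begin{theorem}\label{thm:lower}
Let $\phi(x)=x^2$, let $\nu$ be a non-Gaussian noise law, and let $1\le\rho<\sigma^2/N$. There is $c>0$ such that the following holds for all large $d$. For every algorithm that makes at most $e^{cd}$ queries, there are an additive noise model on $d$ nodes with i.i.d.\ noise $\nu$, and a table of accuracy $e^{-cd}$, on which its output $\widehat G$ satisfies
\[
\pr\big(S_\phi(\widehat G)\le\rho\cdot\OPT\big)\le e^{-cd}.
\]
This holds even if the algorithm is given $\nu$ and a topological order of $W$. If $\nu$ has bounded support, it holds with exact evaluations.
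\end{theorem}

The proof, in Appendix~\ref{app:lower}, modifies the layered models of Theorem~\ref{thm:main}(b). To profit from reversing the layers, an ordering must first reveal the description of the last layer. We arrange that this is affordable through a hidden set of nodes, that no ordering profits when the hidden set is absent, and that a fixed query is exponentially unlikely to tell the two cases apart. The hard models satisfy Assumption~\ref{as:eq}. When $\nu$ has a positive density they can be taken to satisfy Assumption~\ref{as:min} too, by Remark~\ref{rem:min}.

\section{Discussion}

We have determined when recovering the true DAG and minimizing a Bregman score are compatible goals. Among full families they always agree precisely for the dual exponential families, and there, outside the binary case, a greedy algorithm achieves both without equal information. For non-Gaussian additive noise they separate. Recovery takes $O(d^2)$ score evaluations, while improving on the worst-case ratio of the true graph takes exponentially many. In such models a lower score is not evidence of a better causal graph.

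Some questions remain. Our extremal models have large in-degree and discontinuous regression functions, so they do not conflict with the near-optimality observed on five-node graphs in \cite{rkga}. The exact ratio under degree or smoothness constraints is open. Theorem~\ref{thm:lower} concerns algorithms that work through score evaluations, and does not cover other uses of the data. Finally, the tilted score involves conditional laws on $J$ and not only conditional means, and we have not studied its sample complexity.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs of Lemma~\ref{lem:gfbs} and Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:gfbs}}

(a) Fix a topological order of $W$. At any forward step, the first vertex $i\notin A$ in this order has $\pa(i)\subseteq A$, so $\widehat S(i\given A)\le\tau+\zeta$. The forward phase therefore ends with total $\widehat S$-score at most $d(\tau+\zeta)$. The backward phase does not increase this total, so $S_\phi(\widehat W)\le d(\tau+2\zeta)$.

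(b) Realize the model as $X_i=F(\Theta_i,U_i)$, with $F$ measurable and the $U_i$ independent and uniform. We maintain a DAG $W'$, initially $W$, with two properties: each $\Theta_i$ is almost surely a function of the parents of $i$ in $W'$, and the current set $A$ is closed under taking parents in $W'$. Then $X$ is a $\cK$-model for $W'$, and $A$ consists of non-descendants of every $i\notin A$.

The selected vertex $i$ has $S(i\given A)\le\tau$, as in (a). By \eqref{eq:split} applied to $W'$, we get $S(i\given A)=\tau$, and $\mu_i$ is a function of $X_A$. So is $\Theta_i$, because the mean is an injective Borel function of $\theta$ and hence has a Borel inverse. Replacing the parent set of $i$ in $W'$ by $A$ keeps the graph acyclic and gives both properties for $A\cup\{i\}$. Thus the forward phase ends with score $d\tau$. A deletion cannot lower the score and is made only if it does not raise it. \qed

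\subsection{Proof of Theorem~\ref{thm:main}(a)}

Let $C=\KL(P_X\Vert\bigotimes_iP_{X_i})\in[0,\infty]$. By the chain rule, for every ordering of the vertices, $C$ is the sum of the mutual informations between each variable and its predecessors. Let $G$ be any DAG. Using first a topological order of $G$ and then one of $W$ gives
\[
\sum_iI(X_i;X_{\pa_G(i)})\le C=\sum_iI(X_i;\Theta_i).
\]
Let $\iota$ be uniform on $[d]$ and independent of $X$, and put $Y=(\iota,X_{\pa_G(\iota)})$. The law of $X_\iota$ given $(\iota,\Theta_\iota)$ is $K_{\Theta_\iota}$, so
\[
I(X_\iota;Y)\le I(X_\iota;\iota)+C/d=I(X_\iota;\iota,\Theta_\iota)=I(X_\iota;\Theta_\iota).
\]
Hence $(\Theta_\iota,X_\iota,Y)$ is feasible. Since $S(X_\iota\given\Theta_\iota)=S_\phi(W)/d$ and $S(X_\iota\given Y)=S_\phi(G)/d$, we get $S_\phi(W)-S_\phi(G)\le d\,\Gamma$. The claim on GFBS follows from Lemma~\ref{lem:gfbs}(a). \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

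We use Shannon's two coding theorems, with $M=\lceil e^{nR}\rceil$ messages.
\begin{itemize}
\item \emph{Source coding} \cite[Chapter~9]{gallager}. Let $X$ be integrable, let $U$ take values in a finite set $F\subset\cX^\circ$, and let $R>I(X;U)$ and $\delta>0$. For large $n$ there are maps $\ell:\cX^n\to[M]$ and $y:[M]\to F^n$ such that, for a vector $Z$ of $n$ i.i.d.\ copies of $X$,
\[
\frac1n\sum_j\E\, d_\phi\big(Z_j,y_j(\ell(Z))\big)\le\E\, d_\phi(X,U)+\delta.
\]
\item \emph{Random channel coding} \cite{shannon}. Let $R<I(X;\Theta)\le\infty$. Draw $M$ codewords in $\Omega^n$ with entries i.i.d.\ as $\Theta$, and pass one of them through $\cK$ coordinatewise. There is a decoder whose error probability, averaged over the codebook, tends to zero uniformly in the message.
\end{itemize}

Fix a feasible triple and $\delta>0$, and let $s=S(X\given\Theta)$ and $s'=S(X\given Y)$. We construct a model with $(S_\phi(W)-\OPT)/d\ge s-s'-4\delta$. If $I(X;\Theta)=0$, then $s=s'$ and any model will do, so assume $I(X;\Theta)>0$.

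By \eqref{eq:S} there is a finitely valued $U_0=g(Y)$ with $\E d_\phi(X,U_0)<s'+\delta$. Here $I(X;U_0)$ is finite and at most $I(X;\Theta)$. Obtain $U$ by replacing $U_0$ with a fixed point $u_0\in\cX^\circ$, independently with probability $\alpha>0$. For small $\alpha$,
\[
\E\, d_\phi(X,U)<s'+\delta,\qquad I(X;U)\le(1-\alpha)I(X;U_0)<I(X;\Theta).
\]
Choose $R$ strictly between $I(X;U)$ and $I(X;\Theta)$, and let $F$ be the range of $U$.

Take layers $V_1,\dots,V_T$ of $n$ vertices each, and independent random codebooks $c_1,\dots,c_T$. Put $\ell_0=1$. Generate layer $t$ with parameters $\Theta_{V_t}=c_t(\ell_{t-1})$, and put $\ell_t=\ell(X_{V_t})$. For fixed codebooks this is a $\cK$-model whose DAG $W$ has all edges from $V_{t-1}$ to $V_t$. Let $G$ be $W$ with all edges reversed.

Now average over the codebooks too. Since $c_t$ is independent of $\ell_{t-1}$, the pairs $(\Theta_v,X_v)$, $v\in V_t$, are i.i.d.\ copies of $(\Theta,X)$. So the average of $S_\phi(W)$ is $nTs$. For $t<T$, decode $\widehat\ell_t$ from $X_{V_{t+1}}$ and predict $X_{V_t}$ by $y(\widehat\ell_t)$. By \eqref{eq:S}, the average contribution of $V_t$ to $S_\phi(G)$ is at most
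\[
n(s'+2\delta)+\sum_{v\in V_t}\E\Big[\max_{u\in F}d_\phi(X_v,u)\,1\{\widehat\ell_t\ne\ell_t\}\Big].
\]
The maxima have a fixed integrable law and the error probability tends to zero. For large $n$ the bound is therefore at most $n(s'+3\delta)$, uniformly in $t$. The last layer contributes at most $n\E d_\phi(X,u_0)$, which is at most $nT\delta$ for large $T$. Hence some choice of codebooks has $S_\phi(W)-S_\phi(G)\ge nT(s-s'-4\delta)$.

With (a), this proves the first claim. Under the additional hypotheses every $\cK$-model satisfies Assumption~\ref{as:eq}, and Lemma~\ref{lem:gfbs}(b) gives the second. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}

By (b), we must show that $\Gamma=0$ is equivalent to \eqref{eq:dual}.

Assume \eqref{eq:dual} and take a feasible triple. Fix $\theta_0$ and let $Q=K_{\theta_0}$, so that $\log\frac{dK_\theta}{dQ}(x)=\lambda(d_\phi(x,\theta_0)-d_\phi(x,\theta))$. Then
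\[
I(X;\Theta)+\KL(P_X\Vert Q)=\E\,\KL(K_\Theta\Vert Q)=\lambda\big(\E d_\phi(X,\theta_0)-S(X\given\Theta)\big)<\infty.
\]
For finitely valued $g$, nonnegativity of $\KL(P_{X|Y}\Vert K_{g(Y)})$ gives
\[
I(X;Y)+\KL(P_X\Vert Q)=\E\,\KL(P_{X|Y}\Vert Q)\ge\lambda\big(\E d_\phi(X,\theta_0)-\E d_\phi(X,g(Y))\big).
\]
Optimizing over $g$ and subtracting yields $\lambda(S(X\given\Theta)-S(X\given Y))\le I(X;Y)-I(X;\Theta)\le0$. So $\Gamma=0$.

Conversely, assume $\Gamma=0$. Let $\Theta$ have the uniform law $\pi$ on a finite set $F\subset\cX^\circ$ with $|F|\ge2$, and let $X\given\Theta\sim K_\Theta$. For a kernel $q$ from $\cX$ to $F$, draw $Y\sim q(\cdot\given X)$ and set $D(q)=\E d_\phi(X,Y)$ and $I(q)=I(X;Y)$. Both are finite, $D$ is affine, and $I$ is convex. Let $q^*$ be the posterior of $\Theta$. If $I(q)\le I(q^*)$, then
\[
D(q)\ge S(X\given Y)\ge S(X\given\Theta)=D(q^*).
\]
Thus $q^*$ minimizes $D$ subject to $I(q)\le I(q^*)$. Constant kernels are strictly feasible, because $I(q^*)>0$. By the Lagrange multiplier theorem for convex programs, $q^*$ minimizes $D+\beta I$ for some $\beta\ge0$.

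Suppose $\beta=0$. Mutual absolute continuity gives $q^*(\theta\given X)>0$ almost surely for all $\theta\in F$. As $q^*$ minimizes $D$, the values $d_\phi(X,\theta)$, $\theta\in F$, must then be almost surely equal. But under $K_\theta$ the mean of $d_\phi(X,\theta')-d_\phi(X,\theta)$ is $d_\phi(\theta,\theta')>0$ for $\theta'\ne\theta$. Hence $\beta>0$. Put $\lambda=1/\beta$.

We have $\E\,\KL(q(\cdot\given X)\Vert\pi)\ge I(q)$, with equality at $q^*$. So $q^*$ also minimizes $\lambda D(q)+\E\,\KL(q(\cdot\given X)\Vert\pi)$. This can be minimized separately for each $x$, and the unique minimizer is $q(\theta\given x)\propto e^{-\lambda d_\phi(x,\theta)}$. By Bayes' rule,
\[
\frac{dK_\theta}{dK_{\theta'}}(x)=e^{-\lambda(d_\phi(x,\theta)-d_\phi(x,\theta'))}\qquad(\theta,\theta'\in F).
\]
In particular $\KL(K_\theta\Vert K_{\theta'})=\lambda d_\phi(\theta,\theta')$, so any two points of $F$ determine $\lambda$. Fix $\theta_0\ne\theta_1$ and take $F=\{\theta_0,\theta_1,\theta\}$. The same $\lambda$ then serves for every $\theta$, and \eqref{eq:dual} holds with $b(dx)=e^{\lambda d_\phi(x,\theta_0)}K_{\theta_0}(dx)$. \qed

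\section{Proofs of Corollaries~\ref{cor:anm} and~\ref{cor:mult}}\label{app:cor}

In both settings the $K_\theta$ have distinct means and a common Bregman information $\tau$. By Lemma~\ref{lem:gfbs}(b) and Theorem~\ref{thm:main}(b), the worst-case ratio is $\tau/\tau_*$, where $\tau_*$ is the infimum of $S(X\given Y)$ over feasible triples.

\paragraph{Additive noise}
Here $\tau=\sigma^2$ and $X=\Theta+\eps$, so $h(X)$ is finite and $I(X;\Theta)=h(X)-h(\nu)$. Feasibility and the Gaussian maximum entropy bound give
\[
h(\nu)\le h(X\given Y)\le\tfrac12\log\big(2\pi e\,S(X\given Y)\big).
\]
Thus $\tau_*\ge N$. Conversely, let $\Theta\sim\mathcal N(0,v)$ with $v>N$. Let $Y$ be $X$ plus independent $\mathcal N(0,u)$ noise, where $1+(v+\sigma^2)/u=v/N$. Then
\[
I(X;Y)\le\tfrac12\log(v/N)=h(\Theta)-h(\nu)\le I(X;\Theta).
\]
Linear prediction gives $S(X\given Y)\le(v+\sigma^2)N/v$, which tends to $N$ as $v\to\infty$. \qed

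\paragraph{Multiplicative noise}
Here $\tau=-\E\log\eps$ and $X=\Theta\eps$. Let $\tau_\alpha=-\E\log G_\alpha$. The density of $\log G_\alpha$ is $e^{-\alpha d_\phi(e^z,1)}/Z_\alpha$ for a constant $Z_\alpha$, so $h(\log G_\alpha)=\alpha\tau_\alpha+\log Z_\alpha$. This entropy decreases continuously and strictly from $\infty$ to $-\infty$, so $\alpha$ is well defined.

For a feasible triple, $h(\log X)$ is finite, since $\E|\log X|<\infty$. Feasibility and Gibbs' inequality give, for finitely valued $g$,
\[
\alpha\tau_\alpha+\log Z_\alpha=h(\log\eps)\le h(\log X\given Y)\le\alpha\,\E d_\phi(X,g(Y))+\log Z_\alpha.
\]
Thus $\tau_*\ge\tau_\alpha$. Conversely, fix $\alpha'<\alpha$, let $\log\Theta\sim\mathcal N(0,v)$, and let $Y=X/G_{\alpha'}$ with $G_{\alpha'}$ independent. Then $S(X\given Y)\le\E d_\phi(X,Y)=\tau_{\alpha'}$. For large $v$,
\[
I(X;Y)\le\tfrac12\log\big(2\pi e(v+O(1))\big)-h(\log G_{\alpha'})\le\tfrac12\log(2\pi ev)-h(\log\eps)\le I(X;\Theta).
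\]
Letting $\alpha'\uparrow\alpha$ gives $\tau_*=\tau_\alpha$. Finally, $\alpha(\tau-\tau_\alpha)$ is the KL divergence from the law of $\eps$ to that of $G_\alpha$, which gives the equality case. \qed

\section{Proof of Theorem~\ref{thm:tilt}}\label{app:tilt}

The laws $K_\theta$ are exponential tilts of each other, so $Q=K_\theta^\natural$ does not depend on $\theta$. It has at least three support points.

\begin{lemma}\label{lem:mix}
Let $P=\int K_\theta\,\pi(d\theta)$ for a probability measure $\pi$. Then $\var(P^\natural)\ge\var(Q)$, with equality if and only if $\pi$ is a point mass.
\end{lemma}

\begin{proof}
If $\pi$ is a point mass then $P^\natural=Q$. Otherwise we use the crossing argument of \cite{shaked}. The density of $P^\natural$ with respect to $Q$ has the form $f(x)=\int e^{sx}\pi'(ds)$, where $\pi'$ is a translate of a measure equivalent to $\pi$. Since $\pi'$ is not concentrated at zero, $f$ is strictly convex on the interval $J'=\{x\in J:f(x)<\infty\}$, which carries $Q$. Both laws have mass one and mean $x_0$, so
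\[
\int(f-1)\,dQ=\int x(f-1)\,dQ=0.
\]
The set $\{x\in J':f(x)\le1\}$ is therefore a nonempty interval. Let $a_1\le a_2$ be its endpoints. Then $f>1$ on $J'\setminus[a_1,a_2]$, and $f<1$ on $(a_1,a_2)$ by strict convexity. Consequently
\[
\var(P^\natural)-\var(Q)=\int(x-a_1)(x-a_2)(f(x)-1)\,Q(dx)>0,
\]
because the integrand is positive except at $a_1,a_2$, and $Q$ is not carried by two points.
\end{proof}

Let $A$ be a set of non-descendants of $i$. By the Markov property, $P_{X_i|X_A}$ is the mixture of the $K_\theta$ under the conditional law of $\Theta_i$. By Lemma~\ref{lem:mix}, $S^\natural(i\given A)\ge\var(Q)$, with equality if and only if $\Theta_i$ is almost surely a function of $X_A$. The mean of $K_\theta$ is strictly increasing in $\theta$. So \eqref{eq:split} and Assumption~\ref{as:min} show that equality holds if and only if $\pa(i)\subseteq A$.

Suppose the current set $A$ in the forward phase is closed under taking parents, as it is initially. Then it consists of non-descendants of every $i\notin A$, and some such $i$ has $\pa(i)\subseteq A$. The minimizers of $S^\natural(i\given A)$ are exactly the vertices with this property, so $A$ stays closed. At the end of the phase each $P_i$ is a set of non-descendants containing $\pa(i)$. The backward phase then deletes $j$ from $P_i$ if and only if $j\notin\pa(i)$. \qed

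\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Rescale so that $\sigma^2=1$, and let $\eps\sim\nu$. We construct a \emph{null} model in which every DAG has score at least $d$, and \emph{planted} models, indexed by sets $R$, in which $\OPT<d/\rho$. We then show that queries rarely distinguish them.

\subsection{Coverings and private codes}

\begin{lemma}\label{lem:cover}
Let $D,\delta>0$. If $B$ is large enough, then for all large $n$ the cube $[0,B]^n$ is covered by at most $\exp\{n(\log B-\frac12\log(2\pi eD)+\delta)\}$ balls of radius $\sqrt{nD}$ with centres in the cube.
\end{lemma}

\begin{proof}
For convex bodies $C,C'\subset\R^n$, at most $O(n\log n)\vol(C-C')/\vol(C')$ translates of $C'$ are needed to cover $C$ \cite{rogers}. Let $C$ be the cube and $C'$ the centred ball. Then $\vol(C')=(2\pi eD)^{n/2}e^{o(n)}$, and
\[
\vol(C-C')\le\int e^{(nD-\dist(x,C)^2)/B}\,dx=e^{nD/B}\big(B+\sqrt{\pi B}\big)^n.
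\]
This gives the bound. Projecting the centres onto the cube preserves the covering.
\end{proof}

For a prime $q$, an \emph{encoder} of length $n$ is a map $\Enc(\ell,\kappa)=o(\ell)+Q\kappa\in\F_q^n$. Here $\ell\in[M]$ is a label, $\kappa\in\F_q^w$ is a key, and $Q$ is a matrix. The encoder is \emph{$r$-private} if every $r$ rows of $Q$ are linearly independent. In that case, for any fixed label and a uniform key, every $r$ output coordinates are independent and uniform.

\begin{lemma}\label{lem:code}
Suppose $\binom nr q^r\le q^w$, and let $\cE\subseteq\F_q^n$.
\begin{enumerate}
\item[(a)] Let $\ell\in[M]$ and $Z\in\F_q^n$ be random. There are an $r$-private encoder and a decoder that recovers $\ell$ from $\Enc(\ell,\kappa)+Z$, whatever the key, with error probability at most $\pr(Z\notin\cE)+Mq^{w-n}|\cE|$.
\item[(b)] If $\cE=-\cE$ and $Mq^w|\cE|\le q^n$, there is an $r$-private encoder for which encodings of distinct labels never differ by an element of $\cE$.
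\end{enumerate}
\end{lemma}

\begin{proof}
In a uniformly random $Q$, a given set of $r$ rows is dependent with probability at most $\sum_{j<r}q^{j-w}<q^{r-w}$. So an $r$-private $Q$ exists. For (a), choose the $o(\ell)$ independently and uniformly. Decode a word as the unique $\ell'$ for which it lies in $o(\ell')+\operatorname{im}Q+\cE$. This rule is unaffected by the key. Each wrong label qualifies with probability at most $q^{w-n}|\cE|$, and some choice of $o$ does as well as the average. For (b), choose the $o(\ell)$ one at a time. At most $(M-1)q^w|\cE|<q^n$ values are ever forbidden.
\end{proof}

Fix a prime $p>2^{20}$, so that $2^n\le p^{n/20}$. Apply (b) with $w=r+n/20$ and with $\cE$ the Hamming ball of radius $\Delta$, which has at most $2^np^\Delta$ points. We obtain:
\begin{itemize}
\item[($*$)] If $20$ divides $n$, $M\le p^{n/20}$, and the integers $r,\Delta\ge0$ satisfy $r+\Delta\le17n/20$, there is an $r$-private encoder of length $n$ over $\F_p$, with $w\le n$, whose encodings of distinct labels differ in more than $\Delta$ coordinates.
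\end{itemize}

\subsection{Construction}

\paragraph{Parameters}
Choose $D\in(N,1/\rho)$, and $\delta>0$ with $h(\nu)+5\delta<\frac12\log(2\pi eD)$. For a density with finite variance and entropy, $H(\lfloor\eps/\eta\rfloor)+\log\eta\to h(\nu)$ as $\eta\to0$ through reciprocals of integers \cite{renyi}. So we can choose $\eta>0$ and a positive integer $a$ such that
\begin{equation}\label{eq:par}
H_\eta:=H(\lfloor\eps/\eta\rfloor)\le\tfrac12\log(2\pi eD)-\log\eta-5\delta,\qquad
\omega:=(\sqrt D+3\eta)^2+\frac3a<\frac1\rho.
\end{equation}
Put $L=13a$ and $\Lambda=L^2p^{-2}\sum_{j=1}^{p^2}j^2\ge L^2$. For a prime $q$ and a multiple $n$ of $q$, set
\[
B=q\eta,\quad k=20\lceil\log q\rceil n,\quad m=\lceil\Lambda\rceil k,\quad T=am/n,\quad d=nT+m=(a+1)m.
\]
Fix $q$ so large that Lemma~\ref{lem:cover} applies and
\begin{equation}\label{eq:q}
\frac{1+2\log q}{q}\le\delta,\qquad
\E\Big[\eps^2\min\Big\{1,\frac{|\eps|/\eta+1}{q}\Big\}\Big]\le\eta^2,\qquad
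\frac nq\cdot\frac{\eta^2(q^2-1)}{12}\ge d.
\end{equation}
The second condition can be met by dominated convergence, and the third because $d/n=O(\log q)$. Note also that $(m/10)\Lambda\ge d$. From now on only $n$ grows. The number $T$ is constant, and $k,m,d$ are constant multiples of $n$.

Let $y(1),\dots,y(M)$ be the centres given by Lemma~\ref{lem:cover}. By \eqref{eq:par},
\begin{equation}\label{eq:M}
M\le q^ne^{-n(H_\eta+4\delta)}\le p^{k/20}\le p^{m/20}.
\end{equation}
By ($*$) there are two encoders over $\F_p$:
\begin{itemize}
\item $\Enc'$, of length $m$, which is $(m/10)$-private and has $\Delta=3m/4$;
\item $\Enc''$, of length $k$, which is $(3k/4)$-private and has $\Delta=k/10$.
\end{itemize}
We identify each prime field with its least nonnegative residues.

\paragraph{Keys}
The model has no latent variables, so keys must be extracted from the noise. Let $w=\lfloor2\delta n/\log q\rfloor$. Let $\mathbb G=\mathbb G_1\times\dots\times\mathbb G_T$, where $\mathbb G_t=\F_q^w$ for $t<T$ and $\mathbb G_T=\F_2^m\times\F_p^{3m}$. Let $z(\eps)$ be $\lfloor\eps/\eta\rfloor$ clipped to $[-q,q]$.

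Lyapunov's theorem states that a finite atomless $\R^2$-valued measure has convex range \cite{lyapunov}. Applying it repeatedly to $(\nu(dx),x\,\nu(dx))$, we split each level set of $z$ into $|\mathbb G|$ Borel pieces of equal mass and equal first moment. This defines $u:\R\to\mathbb G$ such that $u(\eps)$ is uniform and independent of $z(\eps)$, and
\[
\E[\eps\given z(\eps),u(\eps)]=\E[\eps\given z(\eps)]=:\bar\eps.
\]
The variable $\bar\eps$ takes finitely many values, which do not depend on $n$.

\paragraph{The chain}
The vertices are split into layers $V_1,\dots,V_T$ of size $n$, called the \emph{chain}, and a layer $V_{T+1}$ of $m$ \emph{shares}. We set $X_v=\mu_v+\eps_v$, with $\mu_v=0$ on $V_1$. For a chain vertex $v$, let $\widetilde X_v$ be $\eta\lfloor X_v/\eta\rfloor$ clipped to $[0,B-\eta]$. For $t\le T$ define:
\begin{itemize}
\item the label $\ell_t$, the least index of a centre nearest to $\widetilde X_{V_t}$;
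\item the key $\kappa_t$, the $\mathbb G_t$-component of $\sum_{v\in V_1\cup\dots\cup V_t}u(\eps_v)$.
\end{itemize}
For $t<T$ we set $\mu_{V_{t+1}}=\eta\,\Enc_t(\ell_t,\kappa_t)$, where $\Enc_t$ is chosen as follows.

Modulo $q$, the vector $\lfloor X_{V_{t+1}}/\eta\rfloor$ equals $\Enc_t(\ell_t,\kappa_t)+Z$, with $Z=\lfloor\eps_{V_{t+1}}/\eta\rfloor$. By the law of large numbers, $Z$ lies with probability $1-o(1)$ in a fixed set of at most $e^{n(H_\eta+\delta)}$ typical vectors. Let $\cE$ be its reduction modulo $q$. By \eqref{eq:q} and \eqref{eq:M}, for large $n$,
\[
\binom{n}{n/q}q^{n/q}\le(eq^2)^{n/q}\le e^{\delta n}\le q^w,\qquad Mq^{w-n}|\cE|\le e^{-\delta n}.
\]
The law of $\ell_t$ is fixed by the earlier encoders. So Lemma~\ref{lem:code}(a) gives an $(n/q)$-private $\Enc_t$ for which $\ell_t$ can be decoded from $X_{V_{t+1}}$ with error probability $o(1)$.

\paragraph{The shares}
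From disjoint coordinates of $\kappa_T$, read off signs $\xi\in\{\pm1\}^m$, keys $\kappa'$ and $\kappa''$, and a vector $\beta\in\F_p^m$. Let $\alpha=\Enc'(\ell_T,\kappa')$. The null model leaves $\beta$ unchanged. The planted model for a set $R\subseteq V_{T+1}$ of size $k$ overwrites $\beta_R$ with $\Enc''(\ell_T,\kappa'')$. In both,
\[
\mu_j=L\,\xi_j\,(1+\alpha_j+p\beta_j),\qquad j\in V_{T+1}.
\]
Since $\eps_v=X_v-\mu_v$, induction shows that each $\mu_v$ is a bounded Borel function of the earlier layers. So these are additive noise models, and ordering by layers is a topological order for all of them. We write $S_0$ and $S_R$ for their local and total scores.

The possible values of $\mu_j$ are at least $L$ apart. Thus rounding $X_j$ reveals $(\alpha_j,\beta_j)$ unless $|\eps_j|\ge L/2$, an event of probability at most $4/169<1/40$. Nearest-codeword decoding and Hoeffding's inequality \cite{hoeffding} give two facts.
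\begin{itemize}
\item[(D1)] In every model, $\ell_T$ can be decoded from any fixed set of at least $m/2$ shares with error probability at most $e^{-m/50}$. Indeed, the $\Enc'$-encodings of distinct labels differ in more than $m/4$ of those coordinates, so $m/8$ errors can be corrected.
\item[(D2)] In the planted model, $\ell_T$ can be decoded from $X_R$ with error probability $o(1)$, since $\Enc''$ corrects $k/20$ errors.
\end{itemize}

\paragraph{Secrecy of the keys}
Let $v\in V_t$ with $t\le T$. Let $\cF_v$ be the $\sigma$-field generated by $z(\eps_v)$ and all $\eps_{v'}$ with $v'\ne v$. For $t\le s\le T+1$ let $\cF_v^s=\cF_v\vee\sigma(\kappa_t,\dots,\kappa_{s-1})$. In every model:
\begin{itemize}
\item[(K1)] For $t\le s\le T$, the key $\kappa_s$ is uniform and independent of $\cF_v^s$.
\item[(K2)] The means in layers up to $s$ are $\cF_v^s$-measurable, and so is $\ell_s$ when $s\le T$.
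\item[(K3)] $\E[\eps_v\given\cF_v^{T+1}]=\bar\eps_v$.
\end{itemize}
For (K1), note that given $\cF_v$ the vector $(\kappa_t,\dots,\kappa_T)$ is a fixed shift of the corresponding components of $u(\eps_v)$. Fact (K2) follows by induction on $s$, since each $\widetilde X_{v'}$ is a function of $\mu_{v'}$ and $z(\eps_{v'})$. Fact (K3) holds because $\cF_v\subseteq\cF_v^{T+1}\subseteq\cF_v\vee\sigma(u(\eps_v))$.

By (K1), (K2) and privacy, each mean in $V_2,\dots,V_T$ is uniform on $\{0,\eta,\dots,B-\eta\}$, with variance $\eta^2(q^2-1)/12$. Each share has $\E\mu_j=0$ and $\E\mu_j^2=\Lambda$.

\subsection{The optimal scores}

\begin{lemma}\label{lem:planted}
For large $n$, every planted model has $\OPT\le\omega d$.
\end{lemma}

\begin{proof}
Give the vertices of $R$ and $V_1$ no parents. Give those of $V_T$ the parents $R$, and those of $V_t$ the parents $V_{t+1}$ for $2\le t<T$. Give the remaining shares the whole chain as parents. This graph is acyclic. The shares and $V_1$ contribute $k\Lambda+m+n\le3m$ to its score.

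Let $2\le t\le T$ and $v\in V_t$. We have $\dist(X_v,[0,B])\le|\eps_v|$. Given $\eps_v$, at most $|\eps_v|/\eta+1$ of the $q$ equally likely values of $\mu_v$ put $X_v$ outside $[0,B]$. So $\E\dist(X_v,[0,B])^2\le\eta^2$ by \eqref{eq:q}. As $|X_v-\widetilde X_v|\le\eta+\dist(X_v,[0,B])$, we get $\E(X_v-\widetilde X_v)^2\le(2\eta)^2$. Decode $\widehat\ell_t$ from the parents of $V_t$, using (D2) if $t=T$. By the triangle inequality, for large $n$,
\[
\Big(\tfrac1n\E\,\big|X_{V_t}-y(\widehat\ell_t)\big|^2\Big)^{1/2}\le2\eta+\sqrt D+B\,\pr(\widehat\ell_t\ne\ell_t)^{1/2}\le\sqrt D+3\eta.
\]
The total score is at most $3m+d(\sqrt D+3\eta)^2\le\omega d$.
\end{proof}

\begin{lemma}\label{lem:null}
In the null model, every DAG has score at least $d$.
\end{lemma}

\begin{proof}
Let $r_s=n/q$ for $2\le s\le T$, and let $r_{T+1}=m/10$. By the choice of parameters, $r_s\var\mu_i\ge d$ for $i\in V_s$. For a proper subset $A$ of the vertices, let $t(A)$ be the index of the first layer not contained in $A$. Call $A$ \emph{safe} if $|A\cap V_s|\le r_s$ for all $s>t(A)$. For safe $A$, with $t=t(A)$ and $i\notin A$, we claim:
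\begin{enumerate}
\item[(i)] if $i\in V_t$, then $S_0(i\given A)=1$;
\item[(ii)] if $i\in V_s$ with $s>t$ and $|A\cap V_s|<r_s$, then $S_0(i\given A)=1+\var\mu_i$.
\end{enumerate}
If $t=T+1$, only (i) can occur, and it holds because $\mu_i$ is a function of $X_A$ and $\eps_i$ is independent of $X_A$. Otherwise choose $v\in V_t\setminus A$, with $v=i$ in case (i). Let $A'$ be the part of $A\cup\{i\}$ in layers after $t$. For each $s'=t,\dots,T$, facts (K1), (K2) and privacy show that, given $\cF_v^{s'}$, the means in $A'\cap V_{s'+1}$ are independent with fixed laws. By induction on $s'$, the variables $(\mu_j)_{j\in A'}$ are mutually independent and jointly independent of $\cF_v$.

Since $A$ contains all layers before $t$, the vector $X_A$ is a function of $(\eps_j)_{j\in A}$ and $(\mu_j)_{j\in A\cap A'}$. In case (ii), it follows that $X_A$, $\mu_i$ and $\eps_i$ are independent, which gives the claim. In case (i), it follows that $X_A$ is independent of $z(\eps_i)$. It is also $\cF_i^{T+1}$-measurable, so (K3) gives $\E[\eps_i\given X_A]=\E[\bar\eps_i\given X_A]=0$. As $\mu_i$ is a function of $X_A$, the claim follows.

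Adding edges cannot increase the score, so it suffices to consider the complete DAG of an ordering. If all proper prefixes of the ordering are safe, every vertex falls under (i) or (ii) and contributes at least one. Otherwise, the first unsafe prefix $A$ contains $r_s+1$ vertices of some layer $V_s$ with $s>t(A)$. The function $t(\cdot)$ is nondecreasing along the ordering, so the first $r_s$ of these vertices fall under (ii). They alone contribute at least $d$.
\end{proof}

\subsection{Queries rarely detect the planted set}

For a query $(i,A)$ let $A^*=A\cap V_{T+1}$. Say that the query \emph{exposes} $R$ if $|A^*|<m/2$ and $|A^*\cap R|>3k/4$. By Hoeffding's inequality for sampling without replacement, a fixed query exposes a uniformly random $R$ with probability at most $e^{-k/8}$.

\begin{lemma}\label{lem:close}
If $(i,A)$ does not expose $R$, then $|S_R(i\given A)-S_0(i\given A)|\le Ce^{-m/50}$, where $C$ does not depend on $n$.
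\end{lemma}

\begin{proof}
First let $i$ be a share. Then $\eps_i$ is independent of $(X_A,\mu_i)$. If $A$ contains the chain, both scores equal one. Otherwise apply (K1) and (K2) to a chain vertex outside $A$. They show that $\xi_i$ is uniform and independent of $(X_A,\alpha_i,\beta_i)$. So $\E[X_i\given X_A]=0$, and both scores equal $1+\Lambda$.

Now let $i$ be in the chain, and put $\bar X=\mu_i+\bar\eps_i$. Then $|\bar X|\le C_0$ for a constant $C_0$ independent of $n$. By (K2) and (K3), $\bar X=\E[X_i\given\cF_i^{T+1}]$ and $X_A$ is $\cF_i^{T+1}$-measurable. So in either model
\[
S(i\given A)=\E(\eps_i-\bar\eps_i)^2+S(\bar X\given X_A).
\]
Let $Y=X_{A\setminus A^*}$. The triple $(\bar X,Y,\ell_T)$ is the same in both models. By (K1) and (K2), this triple, the key $\kappa_T$ and the vector of share noises are mutually independent. Also, $X_{A^*}$ is a function of $\ell_T$, $\kappa_T$ and the share noises. Hence $X_{A^*}$ is independent of $(\bar X,Y)$ given $\ell_T$.

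If $|A^*\cap R|\le3k/4$, the privacy of $\Enc''$ makes the law of $X_{A^*}$ given $\ell_T$ the same in both models, and the scores are equal. Otherwise $|A^*|\ge m/2$, and in both models
\[
S(\bar X\given Y,\ell_T)\le S(\bar X\given X_A)\le S(\bar X\given Y,\ell_T)+4C_0^2e^{-m/50}.
\]
The first inequality follows from conditional independence. For the second, insert the label decoded by (D1) into a version of $\E[\bar X\given Y,\ell_T]$ bounded by $C_0$. The outer terms are the same in both models.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c>0$ so small that, for large $n$,
\[
Ce^{-m/50}\le e^{-cd},\qquad (e^{cd}+d)\,e^{-k/8}\le e^{-cd}.
\]
For the planted model $R$, let the table equal $S_R$ at queries that expose $R$, and $S_0$ at all others. By Lemma~\ref{lem:close} it has accuracy $e^{-cd}$.

Run the algorithm on the table $S_0$. List its queries together with the $d$ pairs $(i,\pa_{\widehat G}(i))$ of its output. Draw $R$ uniformly and independently. With probability at least $1-e^{-cd}$, nothing in the list exposes $R$. On this event the algorithm, with the same random choices, also outputs $\widehat G$ on the table for $R$. By Lemmas~\ref{lem:planted}--\ref{lem:close} and $\rho\omega<1$, for large $n$,
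\[
S_R(\widehat G)\ge S_0(\widehat G)-de^{-cd}\ge d(1-e^{-cd})>\rho\,\omega d\ge\rho\cdot\OPT.
\]
Averaging over $R$ gives one planted model on which the algorithm succeeds with probability at most $e^{-cd}$. The law $\nu$ and the ordering by layers do not depend on $R$, so they may be given to the algorithm.

If $\nu$ has bounded support, choose $a$ so large that $|\eps|<L/2$ almost surely. Then (D1) has no error, the difference in Lemma~\ref{lem:close} is zero, and the table is exact.

Finally, the values of $d$ constructed above form an arithmetic progression. For other large $d$, add a bounded number of isolated vertices. Each adds one to the score of every DAG and affects no other local score, so the conclusion persists after decreasing $c$.
\end{proof}

\end{document}
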